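\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\y}{\mathbf y}
\newcommand{\Y}{\mathbf Y}
\newcommand{\A}{\mathbf A}
\newcommand{\U}{\mathbf U}
\newcommand{\s}{\mathbf s}
\newcommand{\val}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Randomized Visit Times Identify Contagion\\ When Every Subject Has Its Own Unknown Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that peer effects can be learned from one social network without randomizing a treatment, measuring a confounder, or modeling tie formation. It suffices to randomize the times at which subjects are measured. In our model a binary outcome evolves in continuous time. Each subject responds to its contacts through its own unknown rule, which is stable over time and may be related to the network in any way. If subjects are visited at independent random times, at any positive rate and over any window, then the effects of interventions on outcomes and on ties can be estimated uniformly consistently, even in networks with hubs. In networks of bounded degree, one test detects every form of contagion at the minimax rate $n^{-1/4}$, up to logarithms. Under an additivity condition, a positively weighted average peer effect is estimable at nearly the rate $n^{-1/2}$, while the minimax rate for the unweighted average is $n^{-\Theta(1/\log\log n)}$. In contrast, no fixed number of synchronized waves identifies the average effect, and for almost every schedule of waves latent homophily can imitate contagion exactly.
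\end{abstract}

\section{Introduction}

Many studies in the health and social sciences ask whether a behavior spreads from person to person. Most of them measure the members of a network in a few waves and relate each subject's outcome to the earlier outcomes of its contacts. Two obstacles stand between such an analysis and a causal conclusion. The first is latent homophily: unmeasured traits that create ties also affect outcomes, and Shalizi and Thomas (2011) showed that this destroys nonparametric identification. The second is timing: between waves, influence can cross several ties and return to its source.

Existing remedies for homophily need extra structure. McFowland and Shalizi (2023) use a model of tie formation under which the latent traits can be recovered. Egami and Tchetgen Tchetgen (2024) use negative controls, and Clark (2026) gives sensitivity bounds. Closest to us are Ver Steeg and Galstyan (2013). They allow arbitrary static traits and stationary Markov transitions in a pair of subjects, with influence in one direction and one transition per wave. They obtain tests and lower bounds on the strength of contagion, but not point identification.

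Our starting point is the framework of Ogburn, Sofrygin, D\'iaz and van der Laan (2024; hereafter OSDL). They condition on one observed network and estimate average outcomes under interventions on nodes and ties. For peer effects they exclude both obstacles by assumption: homophily may create dependence but not confounding, and influence may cross only one tie between measurements. Citing confounding and timing, they decline to interpret their own analysis of the Framingham Heart Study causally.

We remove both assumptions, by using the dynamics between measurements as the source of identification. When visit times are randomized, the effects of interventions on outcomes and ties can be estimated although no two subjects need share a parameter (Theorem~\ref{t1}). We determine rates of estimation and detection (Theorems~\ref{t2} and~\ref{t3}), and we show that synchronized waves cannot replace random visits (Theorem~\ref{t4}). In exchange, we assume that the outcome is binary, can change in both directions, and follows Markov dynamics that are stable over time.

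Several of our ideas have precedents. Event times separate heterogeneity from causal dependence in duration models (Chamberlain, 1985; Honor\'e, 1993; Abbring and van den Berg, 2003). Duffie and Glynn (2004) estimate a single Markov process from randomly timed observations. Extrapolation from short records on many units goes back to Good and Toulmin (1956). The cycle and holding-time quantities that we use are of the kind that Conforti and L\'eonard (2017) call reciprocal characteristics. We know of no earlier result that identifies contagion on an arbitrary fixed network with unrestricted subject-specific rules.

\section{Background and setting}

\subsection{Motivating example}\label{example}

Christakis and Fowler (2007) argued from the Framingham data that obesity is contagious, and Hill et al.\ (2010) described its spread by a continuous-time model. Consider a version of that model with individual propensities. Subject $i$ becomes obese at rate $\alpha_i+\beta k$ when $k$ of its contacts are obese, and recovers at rate $\gamma_i$. Friends may have similar values of $(\alpha_i,\gamma_i)$, so obesity can cluster even if $\beta=0$.

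Suppose for the moment that every change is recorded. The density of the trajectory is the product of the rates of the observed changes, times $\exp\{-\int R(\Y(t))\,dt\}$. Here $R(\y)$ is the total rate of change in configuration $\y$. In this example $R(\y)$ is an affine function of $\y$ minus $2\beta\sum y_iy_j$, where the sum is over ties. Condition on the order of the changes and on each subject's total time spent obese. The times of the changes then have density proportional to
\[
\exp\Big\{2\beta\sum_{\text{ties }\{i,j\}}\int Y_i(t)Y_j(t)\,dt\Big\},
\]
which is free of every $\alpha_i$ and $\gamma_i$. Stable traits can explain why two friends are both often obese, but not why their spells overlap. Below we drop the linear form, the common $\beta$, and the continuous record.

\subsection{Networks and causal estimands}

The network is undirected and known, with $n$ nodes and adjacency matrix $\A$. Let $N_i$ consist of node $i$ and its alters, and let $K_i=|N_i|$. Let $B(S,r)$ be the set of nodes within distance $r$ of a node or set $S$. The outcomes at time $t$ are $\Y(t)\in\{0,1\}^n$. For a configuration $\y$, we write $\y^i$ for $\y$ with coordinate $i$ flipped, and $\sigma_i(\y)=2y_i-1$. For a function $g$, let $\Delta_i g$ be its value at $y_i=1$ minus its value at $y_i=0$.

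As in OSDL, our main estimand is an expected counterfactual outcome, averaged over the nodes of the observed network. Examples are the prevalence that would follow from keeping chosen people at a healthy weight, from blocking their influence, or from changing who their friends are.

\subsection{Inferential and asymptotic framework}

Let $\U$ collect all stable traits of all subjects, measured or not. The joint distribution of $(\U,\A,\Y(0))$ is unrestricted. We condition on these variables throughout and write $\y^0=\Y(0)$. Neither $\U$ nor $\y^0$ needs to be observed. Our bounds are uniform in the conditioning variables, so they hold under every mechanism of homophily.

The study lasts from time $0$ to time $\tau$. A visit to node $i$ at time $t$ records $(i,t,Y_i(t))$ and nothing else. The window $\tau>0$ and the visit rate $\rho>0$ stay fixed as $n\to\infty$. They may be so small that most nodes are never visited.

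\section{Methods}

\subsection{Structural equation model}

Each node has a clock. When the clock of $i$ rings at time $t$, a fresh error $\varepsilon$ is drawn and
\begin{equation}\label{sem}
Y_i(t)=f_i\big[\{Y_j(t-):j\in N_i\},\U,\varepsilon\big].
\end{equation}
The functions $f_i$ are unknown and need not be related to one another. We make the following assumptions, with known constants $0<a<b$ and $d\ge2$.
\begin{itemize}
\item[(A1)] The clocks are independent Poisson processes of rate $b$. The errors are i.i.d.\ and independent of the clocks, and both are independent of $(\U,\A,\Y(0))$.
\item[(A2)] The rates $\lambda_i(\y)=b\,P_\varepsilon\{f_i[\y,\U,\varepsilon]\neq y_i\}$ are at least $a$.
\item[(A3)] For each value of $\varepsilon$, the function $f_i[\,\cdot\,,\U,\varepsilon]$ depends on at most $d$ coordinates. We say that these nodes are \emph{consulted}.
\item[(A4)] The visit times $\Pi_1,\dots,\Pi_n$ are independent Poisson processes of rate $\rho$ on $[0,\tau]$, independent of everything else.
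\end{itemize}
Assumption (A3) limits attention, not degree. A subject who consults itself and one randomly chosen friend has $d=2$ however many friends it has. If all $K_i\le d$, then (A3) is automatic, and the $\lambda_i$ are arbitrary functions from $\{0,1\}^{N_i}$ to $[a,b]$. The investigator can enforce (A4) by design.

Given $\U$, the process $\Y$ is Markov, with semigroup $P_t=e^{tL}$ and generator
\[
Lg(\y)=\sum_i\lambda_i(\y)\{g(\y^i)-g(\y)\}.
\]
We write $R=\sum_i\lambda_i$ for the total rate.

\subsection{Definition and nonparametric identification of causal effects}

An \emph{intervention} is a prespecified combination of the following changes to \eqref{sem}.
\begin{enumerate}
\item Set the baseline outcomes of chosen nodes to given values.
\item Hold chosen nodes at their new or original baseline values.
\item For chosen nodes $i$ and alters $j$, replace the input $Y_j$ of $f_i$ by a constant, or by the outcome of another node $j'$.
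\end{enumerate}
The third change blocks or relocates a tie. In a relocation, $i$ responds to $j'$ as it would have responded to $j$. Let $\Y^*$ be the resulting process. For a horizon $t^*$, which may exceed $\tau$, define
\[
\psi_n=\frac1n\sum_{i=1}^nE\,Y_i^*(t^*).
\]
Let $\A^+$ be the undirected network of all old and new ties, with neighborhood sizes $K_i^+$. For fixed $\zeta>0$ and $\Gamma<\infty$ we assume
\begin{equation}\label{deg}
\frac1n\sum_{i=1}^n(K_i^+)^{1+\zeta}\le\Gamma.\tag{A5}
\end{equation}
This permits power-law degrees and hubs of degree $n^{1/(1+\zeta)}$. For $\zeta<1$ such hubs violate the condition $\max_iK_i=o(\sqrt n)$ of OSDL.

\begin{theorem}\label{t1}
Fix $a,b,d,\rho,\tau,\zeta,\Gamma$ and $t^*$. There are estimators $\hat\psi_n$, computed from the network, the intervention and the visits, such that
\[
\sup E|\hat\psi_n-\psi_n|\longrightarrow0\qquad\text{as }n\to\infty.
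\]
The supremum is over all networks, structural equations, traits, baseline outcomes and interventions satisfying (A1)--(A5).
\end{theorem}

All proofs are in the Appendix. The idea here is that a sufficiently long and dense record of one neighborhood would reveal the rules of its members. We never observe such a record. However, the expectation of any statistic of that record is determined, to any accuracy, by time derivatives at zero of joint moments of outcomes. Random visits let us estimate the network averages of those derivatives.

\subsection{Estimation}\label{est}

Regard $\sigma_v$ as a multiplication operator. A \emph{word} of length $\ell$ is a product $W$ of $\ell$ operators, each equal to $L$ or to some $\sigma_v$. Its \emph{support} is the set of nodes $v$ that appear, and its \emph{value} is $\val W=(W1)(\y^0)$. The empty word has value $1$, and a word ending in $L$ has value $0$. We use these known values as their estimates. Every other word has the form $W=L^{k_1}\sigma_{v_1}\cdots L^{k_m}\sigma_{v_m}$, and
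\begin{equation}\label{moment}
\val W=\partial_{s_1}^{k_1}\cdots\partial_{s_m}^{k_m}M(\mathbf0),\qquad
M(\s)=\val{P_{s_1}\sigma_{v_1}\cdots P_{s_m}\sigma_{v_m}}=E\prod_{r=1}^m\sigma_{v_r}\big(\Y(s_1+\dots+s_r)\big).
\end{equation}

Fix $0<\delta_0\le\min\{1,\tau,1/(8bd)\}$ and an integer $q\ge\ell$. We estimate $\val W$ in two steps.
\begin{enumerate}
\item Let $\delta=\delta_0/\ell$, and let $p_0,\dots,p_q$ be the orthonormal Legendre polynomials on $[0,\delta]$. Set $\varphi_k(s)=\sum_{j\le q}p_j^{(k)}(0)p_j(s)$ on $[0,\delta]$, and $\varphi_k=0$ elsewhere.
\item With $t_0=0$, compute
\begin{equation}\label{what}
\hat W=\rho^{-m}\sum_{\substack{t_1<\dots<t_m\\ t_r\in\Pi_{v_r}}}\ \prod_{r=1}^m\varphi_{k_r}(t_r-t_{r-1})\,\{2Y_{v_r}(t_r)-1\}.
\end{equation}
\end{enumerate}
An \emph{expression} is a linear combination of words with known coefficients. Values and estimates extend to expressions by linearity.

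The basic expression is $J_i=(L-\sigma_iL\sigma_i)/2$. Direct substitution gives
\[
J_ig(\y)=\lambda_i(\y)g(\y^i).
\]
Next let $H_i=L-\sum_{l\in N_i}J_l$, which equals $-\sum_{l\in N_i}\lambda_l+\sum_{l\notin N_i}(J_l-\lambda_l)$. The second sum commutes with $J_i$, so
\[
J_i':=H_iJ_i-J_iH_i\quad\text{satisfies}\quad J_i'g(\y)=\{R(\y^i)-R(\y)\}\,J_ig(\y).
\]
A product of these operators that flips each node an even number of times is a multiplication operator. Write $\omega_i(\y)=\lambda_i(\y)\lambda_i(\y^i)$. For $i\ne j$, following the flips from left to right gives
\begin{align}
w_{ij}&:=J_iJ_iJ_jJ_iJ_iJ_j=\omega_i(\y)\,\omega_i(\y^j)\,\omega_j(\y)\in[a^6,b^6],\label{w}\\
\Theta_{ij}&:=J_i'J_iJ_jJ_iJ_iJ_j-J_iJ_iJ_jJ_i'J_iJ_j=-w_{ij}\,\sigma_i\sigma_j\,\Delta_i\Delta_jR.\label{theta}
\end{align}
Identity \eqref{theta} is the nonparametric form of the calculation in Section~\ref{example}.

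\subsection{Rates of convergence}\label{rates}

From here on, $\A$ is any network with $2\le K_i\le K$ for all $i$, and $d=K$. The model $\mathcal M(\A)$ consists of all rates $\lambda_i:\{0,1\}^{N_i}\to[a,b]$ and all baselines $\y^0$. Positive constants $c$ and $C$, and the meaning of ``large $n$,'' depend only on $a,b,K,\rho,\tau$ and $\delta_0$.

For tied nodes let $\beta_{ij}=-\Delta_i\Delta_j\lambda_i(\y^0)$. This is the effect of setting $Y_j$ to $1$ rather than $0$ on the rate at which $i$ adopts, minus its effect on the rate at which $i$ quits, with other nodes at baseline. In Section~\ref{example} it equals $\beta$. With $\mathcal T$ the set of ordered pairs of distinct tied nodes, define
\[
\theta_n=\frac1{|\mathcal T|}\sum_{(i,j)\in\mathcal T}\beta_{ij},\qquad
\theta_n^w=\frac{\sum_{(i,j)\in\mathcal T}w_{ij}(\y^0)\,(\beta_{ij}+\beta_{ji})/2}{\sum_{(i,j)\in\mathcal T}w_{ij}(\y^0)}.
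\]
The weights are bounded above and away from zero, and the two estimands agree when the effect is constant. For the next theorem only, we assume
\begin{equation}
\Delta_i\Delta_j\lambda_l=0\quad\text{whenever }i,j,l\text{ form a triangle.}\tag{A6}
\end{equation}
This holds on every network if the contributions of different alters add. It holds for all rules if the network has no triangles.

\begin{theorem}\label{t2}
Let suprema be over the members of $\mathcal M(\A)$ that satisfy (A6). The following hold for large $n$.
\begin{itemize}
\item[(a)] There is an estimator with $\sup E(\hat\theta_n^w-\theta_n^w)^2\le(\log n)^C/n$.
\item[(b)] The minimax risk for the unweighted effect satisfies
\[
n^{-C/\log\log n}\le\inf_{\hat\theta}\sup E|\hat\theta-\theta_n|\le n^{-c/\log\log n}.
\]
The lower bound holds even if all of $\{\Y(t):0\le t\le\tau\}$ is observed.
\end{itemize}
\end{theorem}

The two rates differ because a tie can be studied only if its endpoints change during the study. The weighted effect counts active pairs more heavily. The unweighted effect requires extrapolation to inactive pairs.

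\subsection{Inference}

By Chebyshev's inequality, Theorem~\ref{t2}(a) gives uniformly valid confidence intervals for $\theta_n^w$ of length $n^{-1/2}$ times a power of $\log n$. An average can vanish, however, when peer effects are nonlinear or of mixed sign. To test for contagion of any form we use
\[
\nu_n^2=\frac1n\sum_i\sum_{j\ne i}\|\Delta_j\lambda_i\|_\infty^2,
\]
which is zero exactly when no node affects the rate of any other.

\begin{theorem}\label{t3}
(a) There are a parameter $Q_n$ and a statistic $\hat Q_n$ such that, throughout $\mathcal M(\A)$ and for large $n$,
\[
c\,\nu_n^2\le Q_n\le C\nu_n^2,\qquad E(\hat Q_n-Q_n)^2\le e_n^2:=(\log n)^C/n.
\]
Hence the test that rejects when $\hat Q_n>e_n/\sqrt\alpha$ has level at most $\alpha$ when $\nu_n=0$. It has power at least $1-\alpha$ whenever $\nu_n^2\ge2e_n/(c\sqrt\alpha)$.

(b) If $0<r_n=o(n^{-1/4})$, then for every test of $\nu_n=0$ against $\nu_n\ge r_n$, the two worst-case error probabilities sum to at least $1-o(1)$. This holds even if the whole trajectory on $[0,\tau]$ is observed and the rates under the null are known.
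\end{theorem}

Thus, for detection, unrestricted homophily and sparse measurement together cost only logarithmic factors. The main step is a rigidity inequality (Lemma~\ref{rigid}). It shows that three local quantities, each accessible through closed sequences of flips, control all of the contagion in the network, with a constant that does not depend on $n$.

\section{Extensions}

We now ask whether the visits can be synchronized, and whether the traits can change over time.

\subsection{Synchronized waves}

Replace (A4) by the usual design, in which every node is measured at times $0=t_0<t_1<\dots<t_m$ that do not depend on $n$.

\begin{theorem}\label{t4}
Let $\A$ be as in Section~\ref{rates}.

(a) For every schedule, the minimax risk for $\theta_n$ is bounded away from zero as $n\to\infty$, even under (A6).

(b) Suppose that the $2^m$ subset sums of the gaps $t_k-t_{k-1}$ are distinct, as they are for almost every schedule. There is a $\beta>0$, not depending on $n$, with the following property. Two distributions on $\mathcal M(\A)$ give the data exactly the same law. Under the first there is no contagion. Under the second, $\beta_{ij}=\beta$ for at least $n/(2K)$ ordered pairs and $\beta_{ij}=0$ for the rest.
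\end{theorem}

Part (a) parallels the partial identification of average effects in short panels (Chernozhukov et al., 2013). Part (b) does not cover equal gaps, for which the equality constraints of Ver Steeg and Galstyan (2013) are available.

\subsection{Traits that drift}

A shared environment may change smoothly during the study. This does not cause our test to report contagion.

\begin{proposition}\label{p5}
Suppose that, given $\U$, the nodes change independently at time-varying rates $\lambda_i(t,y_i)$. Suppose that each rate extends holomorphically to the disc $|t|<2\delta_0$, with modulus at most $b$. Then the test of Theorem~\ref{t3} still has level at most $\alpha$ for large $n$.
\end{proposition}

Stability cannot be dropped from Theorem~\ref{t1}, however. Take two independent nodes that flip at a constant rate $\gamma\in(a,b)$. For small $\epsilon$, reweight the law of their paths in proportion to
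\[
1+\epsilon^2\sigma_i\sigma_j=\tfrac12\sum_{u=\pm1}(1+u\epsilon\sigma_i)(1+u\epsilon\sigma_j),
\]
evaluated at $\Y(\tau)$. By the left side, the new law is a Doob transform with rates $\gamma h(t,\y^i)/h(t,\y)$, where $h=1+\epsilon^2e^{-4\gamma(\tau-t)}\sigma_i\sigma_j$. It therefore has contagion. By the right side, it is a mixture of two laws with independent nodes and drifting rates. So contagion that grows in this particular way is indistinguishable from a shared drifting trait.

\section{Conclusion}

When subjects follow stable rules, the confounding of contagion with latent homophily depends on how the network is measured. Randomized visit times remove it, with no restriction on how ties were formed or on how far influence travels between visits. Synchronized waves do not.

Our results concern what is possible and at what rate. The estimators extrapolate in time, and their constants and logarithmic powers are large, so we do not propose them for immediate use. We have not obtained a rate in Theorem~\ref{t1}. Efficient procedures, irreversible outcomes and networks that change during the study remain to be treated.

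\appendix
\bigskip
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Overview of the proofs}

Appendix~\ref{appB} shows that network averages of local expressions can be estimated. Each upper bound then follows by finding an expression whose value approximates the estimand. The lower bounds place priors on the pairs of a matching.

The \emph{length} of an expression is the largest length of its words. Its \emph{size} is the sum of the absolute values of its coefficients. Under multiplication, lengths at most add and sizes at most multiply. Let $Z(S)$ be the total number of visits to a set $S$, and let $\sigma_S=\prod_{i\in S}\sigma_i$. We use the multivariate Mecke formula (Last and Penrose, 2018, Chapter 4): the expected sum of a function over tuples of distinct points of a Poisson process is its integral against the product intensity.

\section{Estimating averages of words}\label{appB}

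Let $\mathcal J_m$ be the convex hull of the functions that are bounded by $1$ in absolute value and depend on at most $m$ coordinates. These sets are compact, symmetric and increasing in $m$. The first lemma adapts a classical estimate for spin systems (Robinson, 1968).

\begin{lemma}[Growth of words]\label{growth}
We have $\sigma_v\mathcal J_m\subset\mathcal J_{m+1}$ and $L\mathcal J_m\subset2bm\,\mathcal J_{m+d}$. If $g\in\mathcal J_m$, then
\[
\|L^kg\|_\infty\le2^m(4bd)^kk!.
\]
The same bound holds for $|\val W|$ when $W$ has $k$ letters $L$ and $m$ other letters.
\end{lemma}

\begin{proof}
The first inclusion is clear. Let $T_{i,\varepsilon}$ be the map on configurations given by one update of node $i$. If $g$ depends only on a set $S$ of $m$ coordinates, then
\[
Lg=b\sum_{i\in S}E_\varepsilon(g\circ T_{i,\varepsilon}-g).
\]
By (A3), $g\circ T_{i,\varepsilon}$ depends on at most $m+d$ coordinates. This gives the second inclusion. Applying the inclusions from right to left bounds both quantities by
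\[
(2b)^k\prod_{r=0}^{k-1}(m+rd)\le(2bd)^k\,k!\binom{m+k}{k}\le2^m(4bd)^kk!.\qedhere
\]
\end{proof}

\begin{lemma}[Bias and magnitude]\label{bias}
There is a constant $C=C(\rho,\delta_0)$ such that every word of length $\ell\le q$ with support $S$ satisfies
\[
|E\hat W-\val W|\le(Cq^3)^\ell\,2^{-q},\qquad|\hat W|\le(Cq^3)^\ell\,2^{Z(S)}.
\]
\end{lemma}

\begin{proof}
By orthonormality, $\int\varphi_kp=p^{(k)}(0)$ for every polynomial $p$ of degree at most $q$. On $[0,\delta]$ we have $\|p_j\|_\infty^2=(2j+1)/\delta$, and Markov's inequality for polynomials gives $\|p'\|_\infty\le(2q^2/\delta)\|p\|_\infty$. Hence $\|\varphi_k\|_\infty\le(4q^2/\delta)^{k+1}$. Since $\sum_r(k_r+1)=\ell$, the product $\varphi(\s)=\prod_r\varphi_{k_r}(s_r)$ is bounded by $(4q^3/\delta_0)^\ell$. The sum \eqref{what} has at most $2^{Z(S)}$ terms, which proves the second claim.

By (A4) and the Mecke formula, $E\hat W=\int\varphi(\s)M(\s)\,d\s$. The function $M$ is entire, because the $P_s$ are exponentials of a finite matrix. By Lemma~\ref{growth} and the multinomial theorem, its Taylor terms of total degree $j$ sum in absolute value to at most
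\begin{equation}\label{taylor}
2^m\{4bd(s_1+\dots+s_m)\}^j\le2^{m-j}\qquad\text{on }[0,\delta]^m.
\end{equation}
The Taylor polynomial of total degree $q$ integrates against $\varphi$ to exactly $\val W$, because $\sum_r k_r\le q$. The remainder is at most $2^{m-q}$, and the cube has volume at most $1$. This proves the first claim.
\end{proof}

In the next two lemmas, distances may be measured in any network that contains all ties used by the dynamics. The first is a standard argument for graphical constructions (Liggett, 1985).

\begin{lemma}[Speed of influence]\label{speed}
Let $r\ge1$, and silence all clocks outside $B(S,r-1)$. Under (A1) and (A3), the probability that this changes the path on $[0,t]$ of some node in $S$ is at most $|S|(bdt)^r/r!$.
\end{lemma}

\begin{proof}
Suppose that the two processes differ at a node of $B(S,r-1)$ at some time. At its most recent ring, that node consulted a node at which they already differed. Tracing backward, we must eventually leave $B(S,r-1)$, and this takes at least $r$ rings. So there are rings $(v_1,t_1),\dots,(v_r,t_r)$ with $v_1\in S$ and $t\ge t_1>\dots>t_r$, such that $v_{k+1}$ is consulted at the $k$th ring. By the Mecke formula and (A3), the expected number of such sequences is at most $|S|d^{r-1}(bt)^r/r!$.
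\end{proof}

\begin{lemma}[Averaging over one network]\label{avg}
Let $F_i$ be a function of the visit records of a set $S_i\subset B(i,r_0)$, with $|S_i|\le D$ and $|F_i|\le2^{Z(S_i)}$. Let $\bar F=n^{-1}\sum_iF_i$.
\begin{itemize}
\item[(a)] If all $K_i\le K$, then $\Var\bar F\le C/n$, where $C$ may also depend on $r_0$ and $D$.
\item[(b)] Assume (A5) and measure distances in $\A^+$. For every $r$ and $\epsilon>0$ there is a $D'=D'(r,\epsilon,\zeta,\Gamma)$ such that $|B(i,r)|\le D'$ for all but $\epsilon n$ nodes. Moreover $\Var\bar F\to0$ uniformly, for fixed $r_0$ and $D$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $EF_i^2\le E4^{Z(S_i)}\le e^{3D\rho\tau}$, so all covariances are bounded. Suppose that $i$ and $j$ are at distance at least $2r_0+2r$, with $r\ge1$. The conditional means of $F_i$ and $F_j$ given the visit times are independent, because $S_i$ and $S_j$ are disjoint. So $\Cov(F_i,F_j)$ is the expected conditional covariance.

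Given the visit times, replace each of $F_i$ and $F_j$ by its value in the corresponding silenced process of Lemma~\ref{speed}. The two replacements use disjoint sets of clocks and errors, so they are independent. The conditional covariance is therefore at most $8\cdot2^{Z(S_i)+Z(S_j)}D(bd\tau)^r/r!$ in absolute value. Taking expectations gives
\begin{equation}\label{cov}
|\Cov(F_i,F_j)|\le C(bd\tau)^r/r!.
\end{equation}
Part (a) follows because $\sum_rK^{2r_0+2r+1}(bd\tau)^r/r!<\infty$.

For (b), H\"older's inequality gives, for every set $S$,
\[
|B(S,1)|/n\le n^{-1}\sum_{i\in S}K_i^+\le\Gamma^{1/(1+\zeta)}(|S|/n)^{\zeta/(1+\zeta)}.
\]
Take $S=\{i:K_i^+>D_0\}$ with $D_0\ge1$, so that $|S|/n\le\Gamma/D_0$. Applying the inequality $r$ times shows that $|B(S,r)|\le\epsilon n$ once $D_0$ is large. Every other node has $|B(i,r)|\le D_0^r=:D'$. It follows that the fraction of pairs within distance $r$ is at most $\epsilon+D'/n$. This fraction thus tends to zero uniformly for each $r$, and \eqref{cov} completes the proof.
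\end{proof}

We record a consequence for bounded degree. Take $q=\lceil\log_2n\rceil$. Let $X_i$ be an expression of length at most $\ell\le q$ and size at most $\Lambda$, supported in $B(i,2)$. Lemmas~\ref{bias} and~\ref{avg}(a) give
\begin{equation}\label{mse}
E\Big[\frac1n\sum_i\big(\hat X_i-\val{X_i}\big)\Big]^2\le\frac{C\Lambda^2(C\log n)^{6\ell}}{n}.
\end{equation}

\section{Proof of Theorem~\ref{t1}}

Fix $\epsilon>0$ and measure distances in $\A^+$. Every constant chosen below depends only on $\epsilon$ and on the constants fixed in the theorem.

\medskip\noindent\emph{Step 1: localize the estimand.} Choose $r\ge1$ with $(bdt^*)^r/r!\le\epsilon$. Let $\psi_{i,r}$ be the value of $EY_i^*(t^*)$ when the clocks outside $B(i,r-1)$ are silenced. The intervened system satisfies (A1) and (A3), so Lemma~\ref{speed} gives $|EY_i^*(t^*)-\psi_{i,r}|\le\epsilon$.

Put $S_i=B(i,r)$. By Lemma~\ref{avg}(b), choose $D$ so that $|S_i|\le D$ for all but $\epsilon n$ nodes. Call the nodes with $|S_i|\le D$ good. For a good node,
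\[
\psi_{i,r}=\Psi_i\big(\{\lambda_v\}_{v\in B(i,r-1)},\ \y^0_{S_i}\big).
\]
Here $\Psi_i$ is a known function with values in $[0,1]$, defined for all nonnegative rates by a Markov chain on at most $D$ nodes. For two generators $L_1$ and $L_2$,
\[
e^{tL_1}-e^{tL_2}=\int_0^te^{sL_1}(L_1-L_2)e^{(t-s)L_2}\,ds.
\]
So changing every rate by at most $\eta$ changes $\Psi_i$ by at most $Dt^*\eta$.

\medskip\noindent\emph{Step 2: construct a statistic of an imaginary long panel.} Imagine observing $S_i$, without intervention, at times $0,h,\dots,Hh$, where $h\le1/(8bd)$. Fix $v\in B(i,r-1)$ and $\mathbf z\in\{0,1\}^{N_v}$. Let $I_k$ indicate that $\Y_{N_v}(kh)=\mathbf z$, and let $\xi_k$ indicate that $Y_v((k+1)h)\ne z_v$. With $0/0=0$, set
\[
\tilde\lambda_v(\mathbf z)=\sum_{k=1}^{H-1}I_k\xi_k\Big/\Big(h\sum_{k=1}^{H-1}I_k\Big).
\]
Let $\mathcal F_k$ be the history of the whole network up to time $kh$. The number of rings in $N_v$ during one step is Poisson with mean at most $Dbh$. Separating the case of one ring from that of two or more gives
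\[
|E(\xi_k\mid\mathcal F_k)-h\lambda_v(\mathbf z)|\le(Dbh)^2\qquad\text{on }\{I_k=1\}.
\]
The pattern $\mathbf z$ is reached in one step if each node of $N_v$ that disagrees with it rings once and flips, while the others do not ring. By (A2),
\[
E(I_k\mid\mathcal F_{k-1})\ge(ah)^De^{-Dbh}>0.
\]
The sums $\sum_k\{I_k-E(I_k\mid\mathcal F_{k-1})\}$ and $\sum_kI_k\{\xi_k-E(\xi_k\mid\mathcal F_k)\}$ are martingales with variance at most $H$. Hence
\[
|\tilde\lambda_v(\mathbf z)-\lambda_v(\mathbf z)|\le(Db)^2h+o_P(1)\qquad\text{as }H\to\infty,
\]
uniformly over the model. There are at most $D2^D$ pairs $(v,\mathbf z)$. So we can choose $h$, and then $H$, such that $\Phi_i=\Psi_i(\tilde\lambda,\Y_{S_i}(0))$ satisfies $|E\Phi_i-\psi_{i,r}|\le\epsilon$ for every good node.

\medskip\noindent\emph{Step 3: replace the panel by words.} The statistic $\Phi_i$ is a known function of at most $D(H+1)$ binary variables. Expand it in products of their signs. This writes $E\Phi_i$ as a combination, with known coefficients in $[-1,1]$, of at most $2^{D(H+1)}$ terms
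\[
\val{\sigma_{T_0}P_h\sigma_{T_1}P_h\cdots P_h\sigma_{T_H}},\qquad T_0,\dots,T_H\subset S_i.
\]
In each term, replace the factors $P_h$ by Taylor polynomials in $hL$, one at a time from right to left. At each stage, Lemma~\ref{growth} shows that the function to the right of the current factor lies in $C'\mathcal J_m$. The numbers $C'$ and $m$ depend on the earlier choices, but not on $n$ or on the rates. Since $4bdh\le1/2$, truncation at degree $k$ changes the result by at most $C'2^{m-k}$ in supremum norm. The operators to the left are contractions in that norm, so they do not enlarge the error.

We can therefore choose the degrees successively to make the total error as small as we wish. This yields an expression $X_i$, supported in $S_i$, with $|\val{X_i}-E\Phi_i|\le\epsilon$. Its length and size are bounded by constants $\ell$ and $\Lambda$.

\medskip\noindent\emph{Step 4: estimate.} By Lemma~\ref{bias}, choose a fixed $q\ge\ell$ such that $|E\hat X_i-\val{X_i}|\le\epsilon$. Let $\hat\psi_{n,\epsilon}=n^{-1}\sum_{i\text{ good}}\hat X_i$. Its bias for $\psi_n$ is at most $5\epsilon$. By Lemmas~\ref{bias} and~\ref{avg}(b), its variance tends to zero uniformly. Hence $\sup E|\hat\psi_{n,\epsilon}-\psi_n|\le6\epsilon$ for all $n\ge n(\epsilon)$. Letting $\epsilon$ decrease to zero slowly enough with $n$ proves the theorem.\qed

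\section{Proof of Theorem~\ref{t2}}

\subsection{Upper bounds}

Let $(i,j)\in\mathcal T$ and $\bar\beta_{ij}=(\beta_{ij}+\beta_{ji})/2$. A third node whose rate depends on both $y_i$ and $y_j$ forms a triangle with them. So (A6) gives $-\Delta_i\Delta_jR(\y^0)=2\bar\beta_{ij}$. By \eqref{theta}, the expression $T_{ij}=\sigma_i\sigma_j\Theta_{ij}/2$ has value $w_{ij}(\y^0)\bar\beta_{ij}$.

For (a), apply \eqref{mse} to $\sum_jT_{ij}$ and to $\sum_jw_{ij}$, with the sums over the alters of $i$. Both expressions have bounded length and size. Call the network averages of their values $\bar T$ and $\bar w$, and call the estimates $\hat T$ and $\hat w$. We have $\theta_n^w=\bar T/\bar w$, with $\bar w\ge a^6$ and $|\theta_n^w|\le2b$. The estimator $\hat\theta_n^w=\hat T/\max(\hat w,a^6)$ therefore has error at most $a^{-6}(|\hat T-\bar T|+2b|\hat w-\bar w|)$. This proves (a).

For (b), we remove the weight by a geometric series. The expression
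\[
b^{-6}\sum_{r=0}^{k-1}(1-b^{-6}w_{ij})^r\,T_{ij}
\quad\text{has value}\quad
\bar\beta_{ij}\big[1-\{1-b^{-6}w_{ij}(\y^0)\}^k\big].
\]
This is within $2b(1-a^6/b^6)^k$ of $\bar\beta_{ij}$. The expression has length at most $Ck$ and size at most $C^k$. Average its estimate over $\mathcal T$, and recall that $|\mathcal T|\ge n$. By \eqref{mse}, the risk is at most $Ce^{-ck}+(C\log n)^{Ck}n^{-1/2}$. Taking $k=\lfloor c'\log n/\log\log n\rfloor$ with $c'$ small gives the upper bound.

\subsection{Lower bound}\label{lower}

The following setup is used in all of our lower bounds. Take a maximal matching of $\A$. Every node is matched or is tied to a matched node, so there are at least $n/(2K)$ pairs. Set $\y^0=\mathbf0$ and give unmatched nodes a fixed constant rate. Let rates depend only on outcomes within a pair, and draw them independently across pairs from a prior. Then (A6) holds, the trajectories of different pairs are independent, and $\theta_n$ has prior standard deviation $O(n^{-1/2})$.

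Suppose that two such priors give $\theta_n$ the means $m_1$ and $m_2$, and give data laws at total variation distance $\eta$. Every estimator satisfies $E_1|\hat\theta-m_1|+E_2|\hat\theta-m_2|\ge(1-\eta)|m_1-m_2|$. Therefore
\begin{equation}\label{lecam}
\inf_{\hat\theta}\sup E|\hat\theta-\theta_n|\ge\tfrac12(1-\eta)|m_1-m_2|-Cn^{-1/2}.
\end{equation}

We choose the priors by matching moments, in the manner of Lepski, Nemirovski and Spokoiny (1999). In a pair $(i,j)$ take
\begin{equation}\label{dyad}
\lambda_j\equiv\gamma,\qquad\lambda_i(\y)=a+\beta(1-y_i)y_j,
\end{equation}
so that $\beta_{ij}=\beta$ and $\beta_{ji}=0$. If $j$ flips $N$ times, its flip times have density $\gamma^Ne^{-\gamma\tau}$. Given these times, the path of $i$ has a law $\mathsf Q_\beta$ that does not depend on $\gamma$. When $N=0$, it does not depend on $\beta$ either.

For even $k$ and $0\le l\le k$, put
\[
\gamma_l=a+\frac{l(b-a)}k,\qquad c_l=(-1)^l\binom kl\frac{e^{\gamma_l\tau}}{\gamma_l},\qquad c_*=\sum_l|c_l|\le\frac{2^ke^{b\tau}}a.
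\]
Both priors choose $l$ with probability $|c_l|/c_*$ and set $\gamma=\gamma_l$. The first sets $\beta=b-a$ for even $l$ and $\beta=0$ for odd $l$. The second does the reverse. The two laws of the pair's trajectory differ by
\[
c_*^{-1}\Big\{\sum_l(-1)^l\binom kl\gamma_l^{N-1}\Big\}\,(\mathsf Q_{b-a}-\mathsf Q_0).
\]
The last factor vanishes when $N=0$. When $1\le N\le k$, the sum vanishes, since it is a $k$th difference of a polynomial of degree less than $k$. Under either prior $P(N>k)\le(b\tau)^{k+1}/(k+1)!$. Hence $\eta\le n(b\tau)^{k+1}/(k+1)!$.

The prior means of $\beta$ differ by $(b-a)\sum_lc_l/c_*$. Now $\sum_lc_l$ is the $k$th difference, with step $(b-a)/k$, of the function
\[
e^{\gamma\tau}/\gamma=1/\gamma+\int_0^\tau e^{\gamma s}\,ds.
\]
Since $k$ is even, its $k$th derivative is at least $k!/b^{k+1}$ on $[a,b]$. Using $k!\ge(k/e)^k$, we obtain $\sum_lc_l\ge b^{-1}\{(b-a)/(eb)\}^k$. The number of matched pairs is at least $|\mathcal T|/(2K^2)$, so $|m_1-m_2|\ge e^{-Ck}$.

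Let $k$ be the smallest even integer above $2\log n/\log\log n$. Then $\eta\to0$ and $e^{-Ck}=n^{-o(1)}$, and \eqref{lecam} gives the lower bound.\qed

\section{Proof of Theorem~\ref{t3}}

\subsection{A rigidity inequality}

In this subsection, $\lesssim$ and $\asymp$ hide constants that depend only on $a$, $b$ and $K$. Let $\|\cdot\|$ be the $L^2$ norm under the uniform distribution on $\{0,1\}^n$. Write $g=\sum_S\hat g(S)\sigma_S$ for the expansion of $g$ in the orthonormal basis $\{\sigma_S\}$. For functions of at most $K^2$ coordinates, $\|g\|\asymp\|g\|_\infty$.

For $i\ne j$ define
\[
u_{ij}(\y)=\log\frac{\omega_i(\y^j)}{\omega_i(\y)},\qquad
v_{ij}(\y)=\log\frac{\lambda_i(\y)\lambda_j(\y^i)\lambda_i(\y^{ij})\lambda_j(\y^j)}{\lambda_j(\y)\lambda_i(\y^j)\lambda_j(\y^{ij})\lambda_i(\y^i)},
\]
where $\y^{ij}$ has both coordinates flipped. The second quantity is the one in Kolmogorov's criterion for reversibility. The functions $u_{ij}$, $v_{ij}$ and $\Delta_i\Delta_jR$ depend only on coordinates in $B(i,2)$, and they vanish unless $j\in B(i,2)$. Set
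\[
\mathcal E=\sum_{i\ne j}\big(\|u_{ij}\|^2+\|v_{ij}\|^2+\|\Delta_i\Delta_jR\|^2\big).
\]

\begin{lemma}[Rigidity]\label{rigid}
Throughout $\mathcal M(\A)$ we have $\mathcal E\asymp n\nu_n^2$.
\end{lemma}

\begin{proof}
Let $\eta_l=\max_{k\ne l}\|\Delta_k\lambda_l\|_\infty$. Then $|u_{ij}|\lesssim\eta_i$ and $|v_{ij}|\lesssim\eta_i+\eta_j$, while $|\Delta_i\Delta_jR|\le2\sum_{l\in N_i}\eta_l$. Thus $\mathcal E\lesssim n\nu_n^2$.

For the converse we construct rates $\mu_i^0$, each depending on $y_i$ alone, with $\sum_i\|\lambda_i-\mu_i^0\|_\infty^2\lesssim\mathcal E$. This suffices, because $\Delta_j\mu_i^0=0$ for $j\ne i$.

\medskip\noindent\emph{Step 1: approximate by reversible rates.} Write $\log\lambda_i=\frac12\log\omega_i+g_i$, where
\[
g_i(\y)=\tfrac12\log\{\lambda_i(\y)/\lambda_i(\y^i)\}.
\]
The function $g_i$ changes sign when $i$ is flipped. So $\hat g_i(S)=0$ unless $i\in S\subset N_i$. From the definition of $v_{ij}$,
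\[
v_{ij}(\y)=2\{g_i(\y)-g_i(\y^j)\}-2\{g_j(\y)-g_j(\y^i)\}=4\sum_{S\ni i,j}\{\hat g_i(S)-\hat g_j(S)\}\sigma_S(\y).
\]
For nonempty $S$, let $\hat G(S)$ be a member of $\{\hat g_i(S):i\in S\}$ of smallest absolute value. Put
\[
G=\sum_{S\neq\emptyset}\hat G(S)\sigma_S,\qquad G_i(\y)=\tfrac12\{G(\y)-G(\y^i)\}=\sum_{S\ni i}\hat G(S)\sigma_S(\y).
\]
Since $|\hat G(S)|\le|\hat g_i(S)|$ for $i\in S$, the function $G_i$ depends only on $N_i$, and $|G_i|\lesssim1$. By the formula for $v_{ij}$,
\[
\sum_i\|g_i-G_i\|^2\le\sum_S\sum_{i,j\in S}\{\hat g_i(S)-\hat g_j(S)\}^2\le\mathcal E.
\]
Define $\kappa_i\in[a,b]$ by letting $2\log\kappa_i$ be the uniform mean of $\log\omega_i$. Because $\omega_i$ does not depend on $y_i$, Parseval's identity gives $\|\log\omega_i-2\log\kappa_i\|^2\le\sum_{j\ne i}\|u_{ij}\|^2$. Hence the rates $\mu_i=\kappa_ie^{G_i}$ satisfy $\mu_i\asymp1$ and
\begin{equation}\label{step1}
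\sum_i\|\lambda_i-\mu_i\|_\infty^2\lesssim\mathcal E.
\end{equation}
Let $\pi$ be the distribution proportional to $e^{-G}$. Then $\pi(\y)\mu_i(\y)$ is unchanged when $i$ is flipped.

\medskip\noindent\emph{Step 2: match the linear part of the total rate.} Write
\[
\sum_i\mu_i=c_0+\sum_ic_i\sigma_i+V,
\]
where $V$ contains the terms with $|S|\ge2$. The corresponding part of $R$ has squared norm at most $\sum_{i\ne j}\|\Delta_i\Delta_jR\|^2$. Each nonempty set lies in at most $K$ of the sets $N_l$. By the Cauchy--Schwarz inequality, the nonconstant part of $\sum_l(\mu_l-\lambda_l)$ thus has squared norm at most $K\sum_l\|\mu_l-\lambda_l\|^2$. With \eqref{step1} this gives $\|V\|^2\lesssim\mathcal E$.

For a function $\phi$, let $s(\phi)^2=\sum_i\|\Delta_i\phi\|_\infty^2$. Each $\Delta_iV$ depends only on $B(i,2)$, and $\hat V(S)=0$ for $|S|>K$. Therefore
\begin{equation}\label{sV}
s(V)^2\lesssim\sum_i\|\Delta_iV\|^2\le4K\|V\|^2\lesssim\mathcal E.
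\end{equation}

We have $|c_i|\lesssim1$ for $i=1,\dots,n$, so the solution $h_i$ of $\kappa_i\sinh h_i=c_i$ satisfies $|h_i|\lesssim1$. Define
\[
\mu_i^0=\kappa_ie^{h_i\sigma_i}=\kappa_i\cosh h_i+c_i\sigma_i.
\]
Then $\sum_i(\mu_i-\mu_i^0)$ equals $V$ plus a constant. Let $\pi^0$ be the product distribution proportional to $\exp(-\sum_ih_i\sigma_i)$. Then $\pi^0(\y)\mu_i^0(\y)$ is unchanged when $i$ is flipped.

\medskip\noindent\emph{Step 3: compare the two equilibria.} Let $F=G-\sum_ih_i\sigma_i$ and $F_i=G_i-h_i\sigma_i$. Then $\mu_i=\mu_i^0e^{F_i}$, the function $F_i$ changes sign when $i$ is flipped, and $s(F)^2=4\sum_i\|F_i\|_\infty^2$. Pairing $\y$ with $\y^i$ gives
\[
E_{\pi^0}(\mu_i-\mu_i^0)=E_{\pi^0}\{\mu_i^0(\cosh F_i-1)\}\gtrsim\|F_i\|_\infty^2,\qquad
E_\pi(\mu_i-\mu_i^0)=E_\pi\{\mu_i(1-\cosh F_i)\}\le0.
\]
The first inequality holds because $\pi^0$ gives every configuration of $N_i$ a probability bounded away from zero. Sum over $i$ and subtract. The constant from Step 2 cancels, leaving
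\begin{equation}\label{gap}
s(F)^2\lesssim E_{\pi^0}V-E_\pi V.
\end{equation}

Since $\pi^0$ is a product measure, the bounded differences inequality gives
\[
\log E_{\pi^0}e^{t(\phi-E_{\pi^0}\phi)}\le t^2s(\phi)^2/8\qquad\text{for all real }t.
\]
Let $\mathrm{KL}$ be the relative entropy of $\pi$ with respect to $\pi^0$. The variational inequality for relative entropy then yields
\[
|E_\pi\phi-E_{\pi^0}\phi|\le s(\phi)\sqrt{\mathrm{KL}/2}
\]
for every $\phi$ (Boucheron, Lugosi and Massart, 2013, Chapters 4 and 6). As $\pi$ is proportional to $\pi^0e^{-F}$, Jensen's inequality gives
\[
\mathrm{KL}=-E_\pi F-\log E_{\pi^0}e^{-F}\le E_{\pi^0}F-E_\pi F\le s(F)\sqrt{\mathrm{KL}/2}.
\]
So $\mathrm{KL}\le s(F)^2/2$, and the right side of \eqref{gap} is at most $s(V)s(F)/2$. By \eqref{sV} we conclude that $s(F)^2\lesssim s(V)^2\lesssim\mathcal E$. Finally, $\sum_i\|\mu_i-\mu_i^0\|_\infty^2\lesssim s(F)^2$, and \eqref{step1} completes the proof.
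\end{proof}

\subsection{The test}

The expression $\Theta'_{ij}=J_jJ_iJ_iJ_j-J_iJ_iJ_jJ_j$ is multiplication by $\omega_j(\y)\{\omega_i(\y^j)-\omega_i(\y)\}$. The expression $\Theta''_{ij}=J_iJ_jJ_iJ_j-J_jJ_iJ_jJ_i$ is multiplication by the numerator minus the denominator in the definition of $v_{ij}$. All rates lie in $[a,b]$. Together with \eqref{theta}, this shows that
\[
X_i=\sum_{j\in B(i,2)\setminus\{i\}}\big\{(\Theta'_{ij})^2+(\Theta''_{ij})^2+\Theta_{ij}^2\big\}
\]
is multiplication by a function $x_i$ with $x_i\asymp\sum_{j\neq i}\{u_{ij}^2+v_{ij}^2+(\Delta_i\Delta_jR)^2\}$ pointwise.

For $S=\{l_1<\dots<l_r\}\subset B(i,2)$, consider the expression $J_{l_1}\cdots J_{l_r}X_iJ_{l_r}\cdots J_{l_1}$. Its value is a factor in $[a^{2r},b^{2r}]$ times $x_i$, evaluated at $\y^0$ with the coordinates in $S$ flipped. Let $\tilde X_i$ be the sum of these expressions over all $S\subset B(i,2)$. The flipped baselines run through all configurations of $B(i,2)$. By Lemma~\ref{rigid},
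\[
Q_n:=\frac1n\sum_i\val{\tilde X_i}\asymp\frac{\mathcal E}n\asymp\nu_n^2.
\]
Each $\tilde X_i$ is supported in $B(i,2)$ and has bounded length and size. So \eqref{mse} provides $\hat Q_n$. The claims about level and power follow from Chebyshev's inequality.

\subsection{Lower bound}

Use the matching of Appendix~\ref{lower}, and let $\gamma=(a+b)/2$. Under the null, all rates equal $\gamma$. Under the alternative, the first member of each pair $(i,j)$ has $\lambda_i=\gamma\pm\beta y_j$, with independent fair signs and $\beta=\sqrt{2K}\,r_n$. For large $n$ these rates lie in $[a,b]$, and $\nu_n\ge r_n$.

Let $T$ be the time that $j$ spends in state $1$, and let $N$ count the flips of $i$ during that time. For the rate $\gamma+\beta'y_j$, the likelihood ratio of the pair is $\mathsf L(\beta')=(1+\beta'/\gamma)^Ne^{-\beta'T}$. Under the null, $N$ given $T$ is Poisson with mean $\gamma T$, so
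\[
E\{\mathsf L(\beta')\mathsf L(\beta'')\mid T\}=e^{\beta'\beta''T/\gamma}.
\]
After averaging over the sign, the likelihood ratio of a pair has second moment $E\cosh(\beta^2T/\gamma)$. For the whole network, the second moment is at most $\exp\{n\beta^4\tau^2/(2\gamma^2)\}$, which tends to $1$. Hence the total variation distance between the null and the mixture tends to zero.\qed

\section{Proofs of the extensions}

\begin{proof}[Proof of Theorem~\ref{t4}]
We again use the matching of Appendix~\ref{lower}.

(a) Take the rates \eqref{dyad} with $\gamma=a$. Let $p_{\mathbf z}(\beta)$ be the probability that a pair shows the pattern $\mathbf z$ across the waves. These functions are entire in $\beta$, and they lie in $[0,1]$ for all $\beta\ge0$. If $\beta$ were a linear combination of them on $[0,b-a]$, the identity would extend to all $\beta\ge0$. That is impossible, because $\beta$ is unbounded.

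By linear algebra, there are therefore finitely many points $\beta_l\in[0,b-a]$ and numbers $c_l$ such that
\[
\sum_lc_l\,p_{\mathbf z}(\beta_l)=0\ \text{ for every }\mathbf z,\qquad\sum_lc_l\beta_l\ne0.
\]
Summing over $\mathbf z$ gives $\sum_lc_l=0$. The normalized positive and negative parts of $(c_l)$ are thus two priors with the same data law and different means of $\beta$. Now apply \eqref{lecam} with $\eta=0$.

(b) Let $s_k=t_k-t_{k-1}$ and $s_S=\sum_{k\in S}s_k$. Let the members of a pair flip independently at constant rates $\gamma,\gamma'\in(a,b)$. Their data are equivalent to the signs $x_k=\sigma_i(\Y(t_{k-1}))\,\sigma_i(\Y(t_k))$ and the corresponding signs $x_k'$ for $j$. A law for these signs corresponds linearly and bijectively to its $4^m$ moments, which here are
\[
E\Big(\prod_{k\in S}x_k\prod_{k\in S'}x_k'\Big)=\exp(-2\gamma s_S-2\gamma's_{S'}).
\]
The pairs $(s_S,s_{S'})$ are distinct, so these functions of $(\gamma,\gamma')$ are linearly independent on $(a,b)^2$. Hence some $4^m$ of the contagion-free laws are linearly independent. Their convex hull is a simplex of full dimension in the set of all laws for the signs, and their uniform mixture is an interior point of it.

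Now add $\beta(1-y_i)y_j$ to the rate of $i$ in every component of the uniform mixture. For small $\beta>0$, the rates remain in $[a,b]$, and by continuity the new data law remains inside the simplex. It is therefore also a mixture of the contagion-free laws. Drawing independently for each pair from one mixture or the other gives the two distributions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p5}]
Define $M$ by the expectation in \eqref{moment}. The process $(t,\Y(t))$ is a time-homogeneous Markov process with generator $\partial_t+L_t$, where $L_t$ uses the rates at time $t$. So the derivatives of $M$ at zero are the values at $(0,\y^0)$ of the same words, with $L$ replaced by $\partial_t+L_t$.

The term $\partial_t$ cancels in $J_i$. Since there is no contagion, each of $J_i$ and $J_i'$ flips $y_i$ and multiplies by a function of $(t,y_i)$. Both therefore commute with $J_j$ for $j\ne i$. The multiplication operators $J_i'J_i$ and $J_iJ_i$ also commute with each other. It follows that $\Theta_{ij}=\Theta_{ij}'=\Theta_{ij}''=0$, and so $Q_n=0$.

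It remains to check \eqref{mse}. The nodes are independent, so the variance bound of Lemma~\ref{avg}(a) still holds. The function $M$ is built from the transition matrices of at most $m$ nodes. These solve a linear differential equation whose coefficient matrix is holomorphic on the disc, with operator norm at most $2bm$ for the supremum norm. Hence $M$ extends holomorphically to $\{\sum_r|s_r|<2\delta_0\}$, where $|M|\le e^{4bm\delta_0}\le2^m$.

For $\s\in[0,\delta]^m$, apply Cauchy's estimate to $z\mapsto M(z\s)$ on $|z|<2$. It bounds the homogeneous part of degree $j$ by $2^{m-j}$. This is all that the proof of Lemma~\ref{bias} used from \eqref{taylor}. Therefore $E\hat Q_n^2\le e_n^2$, and the level follows from Chebyshev's inequality.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}
\item Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. \emph{Econometrica} 71, 1491--1517.
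\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In \emph{Longitudinal Analysis of Labor Market Data}. Cambridge University Press.
\item Chernozhukov, V., Fern\'andez-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81, 535--580.
\item Christakis, N. A. and Fowler, J. H. (2007). The spread of obesity in a large social network over 32 years. \emph{New England Journal of Medicine} 357, 370--379.
\item Clark, D. A. (2026). Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197.
\item Conforti, G. and L\'eonard, C. (2017). Reciprocal classes of random walks on graphs. \emph{Stochastic Processes and their Applications} 127, 1870--1896.
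\item Duffie, D. and Glynn, P. (2004). Estimation of continuous-time Markov processes sampled at random time intervals. \emph{Econometrica} 72, 1773--1808.
\item Egami, N. and Tchetgen Tchetgen, E. J. (2024). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. \emph{Journal of the Royal Statistical Society, Series B} 86, 487--511.
\item Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 45--63.
\item Hill, A. L., Rand, D. G., Nowak, M. A. and Christakis, N. A. (2010). Infectious disease modeling of social contagion in networks. \emph{PLoS Computational Biology} 6, e1000968.
\item Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. \emph{Review of Economic Studies} 60, 241--246.
\item Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.
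\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
\item Liggett, T. M. (1985). \emph{Interacting Particle Systems}. Springer.
\item McFowland, E. and Shalizi, C. R. (2023). Estimating causal peer influence in homophilous social networks by inferring latent locations. \emph{Journal of the American Statistical Association} 118, 707--718.
\item Ogburn, E. L., Sofrygin, O., D\'iaz, I. and van der Laan, M. J. (2024). Causal inference for social network data. \emph{Journal of the American Statistical Association} 119, 597--611. arXiv:1705.08527.
\item Robinson, D. W. (1968). Statistical mechanics of quantum spin systems II. \emph{Communications in Mathematical Physics} 7, 337--348.
\item Shalizi, C. R. and Thomas, A. C. (2011). Homophily and contagion are generically confounded in observational social network studies. \emph{Sociological Methods and Research} 40, 211--239.
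\item Ver Steeg, G. and Galstyan, A. (2013). Statistical tests for contagion in observational social network studies. \emph{Proceedings of AISTATS}. arXiv:1211.4889.
\end{list}

\end{document}
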